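# REPRODUCING WEIGHT UPDATES WITH ONE KEY–VALUE PAIR PER LAYER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A key–value prefix adds the same operator on every input, while the effect of a weight update varies with the content. In one linear-attention head, this prevents prefixes of any length from following a change of value weights. We ask whether the obstruction survives depth. We first observe that a prefix changes the basis in which later layers read their input, and so rewrites their effective weights. We then prove that, in a generic frozen linear transformer with $L$ layers and residual scale $1/L$, one key–value pair per layer reproduces every bounded weight update to error $O(1/L)$. One prefix serves inputs of every length, the heads may have any number and dimension, and the update may include bilinear feed-forward weights. For every $k$, updates of sufficiently small size $t$ are reproduced to error $O(tL^{-k})$. Both results hold for random frozen weights up to logarithmic factors. Finally, we show that the exponent $1$ cannot be improved in general for large updates and short, well-conditioned prefixes.

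## 1 INTRODUCTION

Anonymous (2027) asks when context can reproduce the policy shift caused by training. For one linear-attention head, their Theorem 3 identifies prefixes with fixed low-rank operators. Their Proposition 4 gives the obstruction: a value update acts through the Gram matrix of the content, which a prefix cannot see. They respond by letting the context depend on the task.

Here we keep the context fixed and stack the heads. A prefix still adds only a linear map at its own layer. The next layer, however, forms its Gram matrix from the tokens that this map has transformed. Can the frozen layers supply the content dependence that the prefix lacks?

We make three contributions. First, we show that they can, for every bounded update and with one adjustable number per layer (Theorem 3). Second, we show that small updates can be matched to any prescribed order in the inverse depth (Theorem 4). Third, we prove that exact reproduction generally fails, and that the depth exponent in Theorem 3 is optimal for single-head models under short, well-conditioned prefixes (Proposition 6, Theorem 7).

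## 2 RELATED WORK

In linear attention, context acts as an additive fast weight (Schlag et al., 2021). Conversions from context to parameters use added bias terms (Chen et al., 2024) or updates that depend on the query (Dherin et al., 2025). In the other direction, Petrov et al. (2024b) show that a prefix preserves relative attention within a softmax layer. Wang et al. (2023) and Petrov et al. (2024a) prove universality for specially constructed weights, with prompts that grow as the error shrinks. We study generic given weights and a prefix of length one.

Depth is known to strengthen restricted fine-tuning, including low-rank updates (Zeng & Lee, 2024) and normalization parameters (Giannou et al., 2023). Control theory gives interpolation of finite data sets by residual and attention networks (Cuchiero et al., 2020; Agrachev & Letrouit, 2024; Marcotte & Bruna, 2026). A recent preprint (arXiv:2612.06913) studies Lie generation and exact representation by linear attention with freely chosen weights. Our guarantees concern frozen weights, hold uniformly over inputs of all lengths, and come with rates in depth. We know of no earlier guarantee of this kind for prefixes.

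Several ingredients are borrowed. Layerwise changes of basis appear in SliceGPT (Ashkboos et al., 2024) and among the symmetries of linear attention without skip connections (Henry et al., 2025). Transporting control directions through later steps is standard in discrete-time accessibility (Jakubczyk & Sontag, 1990). Matching expansions in a step size is the principle behind composition methods (Hairer et al., 2006). We also use approachability (Blackwell, 1956) and the averaging over a compact group familiar from invariant cones (Vinberg, 1980).

## 3 SETUP

**Models.** An input is a matrix $X$ with any number of rows $x_i\in\mathbb R^d$, where $d\ge2$. A layer has $H\ge1$ heads of dimension $r\ge1$ and an optional bilinear feed-forward block. Its weights $\omega$ define the *branch*

$$R_\omega(X)_i=\sum_{a=1}^H\sum_{j\le i}\big(x_iW_Q^a\cdot x_jW_K^a\big)\,x_jW_V^aW_O^a+(x_iW_1\odot x_iW_2)W_3 .$$

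The base model $\theta=(\omega_1,\dots,\omega_L)$ applies the layers $X\mapsto X+\eta R_\ell(X)$, where $R_\ell=R_{\omega_\ell}$ and $\eta=1/L$. The last row of the result is $h_\theta(X)$. The aligned model $\theta'$ has weights $\omega'_\ell$ and branches $R'_\ell$. We assume $\|\omega_\ell\|,\|\omega_\ell'\|\le K$ in Euclidean norm. The *size* of the update is $t=\max_\ell\|\omega'_\ell-\omega_\ell\|$.

**Prefixes.** A prefix $P$ of length $n$ gives each head in each layer $n$ free keys and values, the rows of matrices $P_K^a,P_V^a$. Layer $\ell$ becomes

$$X\mapsto XM_\ell+\eta R_\ell(X),\qquad M_\ell=I+\eta\sum_aW_Q^a(P_K^a)^\top P_V^aW_O^a. \tag{3.1}$$

A *scalar prefix* gives only the first head of layer $\ell$ a single pair, with key $e_1$ and value $Lb_\ell e_1$. Then $M_\ell=I+b_\ell N_\ell$, where $N_\ell=W_Q^1e_1^\top e_1W_O^1$ has rank at most one.

**Approximation error.** Let $\mathcal X$ contain every input, of any length, whose residual stream in the aligned model has Frobenius norm at most $1$ throughout. Other bounds can be absorbed into $K$ by rescaling. Define

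$$e(P)=\sup_{X\in\mathcal X}\|h_{\theta,P}(X)-h_{\theta'}(X)\| .$$

With a shared readout $G$, the two logit vectors differ by a vector whose oscillation (maximum minus minimum) is at most $2\|G\|e(P)$. Proposition 11 of Anonymous (2027) bounds the total variation between $T$-token responses by $\sqrt T/4$ times the largest such oscillation. If all reachable states lie in $\mathcal X$, the policy error is therefore at most $\tfrac12\sqrt T\|G\|e(P)$.

**Frames.** Put $S_0=I$ and $S_\ell=M_1\cdots M_\ell$. We call these matrices *frames*. The *distortion* $\Lambda(P)$ is the largest of the operator norms $\|S_\ell\|$ and $\|S_\ell^{-1}\|$.

**Proposition 1 (change of basis).** *If the frames are invertible, the prefixed stream after layer $\ell$ is $Y_\ell S_\ell$, where $Y_0=X$ and*

$$Y_\ell=Y_{\ell-1}+\eta\tilde R_\ell(Y_{\ell-1}),\qquad \tilde R_\ell(Y)=R_\ell(YS_{\ell-1})S_\ell^{-1}. \tag{3.2}$$

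*If $S_L=I$, the prefix is exactly equivalent to a weight update.*

*Proof.* Substitute $Y_{\ell-1}S_{\ell-1}$ in (3.1) and multiply by $S_\ell^{-1}$. The *effective branch* $\tilde R_\ell$ arises by multiplying $W_Q,W_K,W_V,W_1,W_2$ on the left by $S_{\ell-1}$, and $W_O,W_3$ on the right by $S_\ell^{-1}$. ∎

For example, take two attention-only layers, each with one head and invertible $W_Q,W_O$. The frames $I,2I,I$ exactly reproduce the update that halves the first layer's values and multiplies the second layer's by eight. A fixed prefix thus follows some content-dependent updates already at depth two.

## 4 CAN A FIXED PREFIX APPROXIMATE EVERY UPDATE?

Some condition on the base model is necessary, since a model with zero queries ignores its prefix. For each $k\ge1$, Appendix A constructs an integer $w_k$ and a **nonzero** polynomial $\mathcal D_k$ in the weights of $w_k$ consecutive layers. Both depend only on $k$ and the dimensions of a layer. Fix $\gamma>0$, and call a window of $w_k$ layers *good* if $|\mathcal D_k|\ge\gamma$.

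**Assumption 2 ($k$-regularity).** The base model can be cut into consecutive blocks of at most $g$ layers, each containing a good window.

Almost every window is good for some $\gamma$. Any concatenation of good windows satisfies the assumption with constant $g$. Independent random layers satisfy it with $g=O(\log L)$, as we show in proving Corollary 5.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend on the layer dimensions, $K$, $\gamma$ and $k$, but never on $L$, $g$, $t$ or the input length.

**Theorem 3 (arbitrary updates).** *Let $\theta$ be $1$-regular and $L\ge Cg^C$. For every aligned model $\theta'$ there is a scalar prefix with*

$$e(P)\le \frac{Cg^C}{L},\qquad \Lambda(P)\le Cg^C .$$

For the proof, see Appendix B.

The aligned model need not be close to the base model, and every weight in every layer may change. The prefix does not match layers individually. It keeps the partial sums of $\tilde R_\ell-R_\ell'$ bounded, which suffices because each layer takes a small step.

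## 5 CAN SMALL UPDATES BE APPROXIMATED FASTER?

Matching sums of branches ignores how successive layers compose, at a cost of order $1/L$. Near the base model, the prefix can match these compositions as well.

**Theorem 4 (small updates).** *Let $\theta$ be $k$-regular and $L\ge Cg^2$. For every update of size $t\le cg^{-k}$ there is a scalar prefix with $\max_\ell|b_\ell|\le Cg^kt$ and*

$$e(P)\le Cg^{2k+1}\,\frac{t}{L^k}.$$

For the proof, see Appendix C.

For constant $g$, the admissible update size does not shrink with depth. The scalars $b_\ell$ are proportional to the update, and they improve the trivial bound $O(t)$ by a factor $L^k$.

**Corollary 5 (random frozen weights).** *Draw the layers independently from a fixed density supported on $\|\omega\|\le K$, and fix $k$. For large $L$, the following hold with probability at least $1-1/L$, simultaneously for all aligned models. Constants may depend on the density.*

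*(i) Some scalar prefix has $e(P)\le(\log L)^C/L$ and $\Lambda(P)\le(\log L)^C$.*

*(ii) If $t\le c(\log L)^{-k-1}$, some scalar prefix has $e(P)\le tL^{-k}$.*

For the proof, see Appendix C.

These upper bounds also hold if the attention sum over content tokens is divided by the context-window size and $\mathcal X$ bounds each token's norm separately. The constants are independent of the window size (Appendix C).

## 6 CONSTRAINTS THAT SURVIVE DEPTH

### 6.1 Exact reproduction generally fails

**Proposition 6 (frozen leading term).** *For every $L$ and almost every $\theta$, multiplying the value matrices of one layer by any $\lambda\ne1$ gives an update with $\inf_Pe(P)>0$. The infimum is over prefixes of all lengths.*

For the proof, see Appendix D.1.

### 6.2 Large updates cannot be matched to every order

Consider attention-only models with one head of dimension $r=d$. Write $A_\ell=W_QW_K^\top$ and $B_\ell=W_VW_O$ for layer $\ell$. Fix $\beta>0$ with $\beta\ge4\max_\ell\|B_\ell A_\ell\|$. Let $\theta^+$ and $\theta^-$ be aligned models with $B'_\ell A'_\ell=\beta I$ and $B'_\ell A'_\ell=-\beta I$, respectively, at every layer, enlarging $K$ if needed. When $W_Q,W_K,W_O$ have bounded inverses, both can be obtained by changing only the value weights.

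**Theorem 7 (lower bounds).** *Let $\theta$ be any base model of this form, with $L\ge2$. There is $c>0$, depending only on $d,K,\beta$, with the following properties.*

*(i) For at least one of $\theta^+$ and $\theta^-$, every prefix of length $n<d/2$ and finite distortion $\Lambda$ satisfies*

$$e(P)\ge\frac{c}{\Lambda^{10}\,L\,\log^5(\Lambda L)} .$$

*(ii) For both targets and every prefix length, the same bound holds with $L^2$ in place of the factor $L$.*

For the proof, see Appendix D.2.

Take a random base model of this form with $d\ge3$, and allow polylogarithmic distortion as in Corollary 5. The best error for the hardest bounded update is then $L^{-1+o(1)}$ at every prefix length $1\le n<d/2$. One scalar per layer already attains the optimal exponent in this class.

## 7 DISCUSSION

Content dependence does not by itself force context to depend on the task. A fixed prefix can make the frozen layers compute the required dependence, and depth controls the accuracy. Prefixes are therefore also as permissive as fine-tuning in this model: a regular aligned model can be steered back toward its base model by Theorem 3.

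The results are asymptotic. Already $w_1$ is of order $d^4$, so we make no claim about practical depths. Prefix values grow with $L$ and need not correspond to text. The model has no softmax or normalization layers, and Assumption 2 is not guaranteed for trained or tied weights. The lower bounds use continuous input embeddings, and Theorem 7 weakens as distortion grows.

Two questions remain open. For one full-width head and $n\ge d/2$, our bounds place the worst-case exponent between $1$ and $2$. For several heads, our lower bound does not apply, and large updates might admit faster rates.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. All proofs are given in Section 3 and Appendices A–D. They have not been machine-checked.

## A LOCAL STEERING

**The space of branches.** Let $\mathcal R$ be the finite-dimensional span of all branches. Invertible matrices act on it by $R^S(X)=R(XS)S^{-1}$. Fix an $O(d)$-invariant inner product on $\mathcal R$, with norm $|\cdot|$. The cubic and quadratic parts are orthogonal, because $-I$ acts on them with opposite signs.

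By Cauchy–Schwarz, on any fixed Frobenius ball, $R$ is bounded by $C|R|$ and is $C|R|$-Lipschitz. This holds for real and complex inputs, uniformly in their length.

The cubic part of $R$ is uniquely $\sum_{j\le i}\tau(x_i;x_j,x_j)$, with $\tau$ trilinear and symmetric in its last two arguments. Define

$$\varphi_1(R)=\sum_{a,b}\tau(e_a;e_b,e_b)\cdot e_a,\qquad \varphi_2(R)=\sum_{a,b}\tau(e_a;e_a,e_b)\cdot e_b .$$

The $O(d)$-invariant linear functionals on tensors are spanned by complete contractions (Weyl, 1939). Hence $\varphi_1,\varphi_2$ span the invariant functionals on $\mathcal R$. Each traces the output against one input, so in $\varphi_i(R^S)$ the factor $S^{-1}$ cancels one factor $S$. Thus

$$|\varphi_i(R^S)|\le C\|S\|^2|R|, \tag{A.1}$$

however close $S$ is to singular.

**The group of expansions.** Treat $\eta$ as an indeterminate modulo $\eta^{k+1}$. Let $\mathcal A_0$ be the span of the $d$ maps that send $X$ to one of its columns. Let $J$ denote cumulative summation along the sequence. For $j\ge1$, let $\mathcal A_j$ be spanned by the entrywise products $uv$ and $uJ(vv')$ whose factors lie in spaces $\mathcal A_i$ with indices summing to $j-1$. Each $\mathcal A_j$ is a finite-dimensional space of maps defined at all lengths. It is spanned by homogeneous maps of degree at least $j+1$.

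Let $\mathcal G$ consist of the maps

$$X\mapsto XM+\sum_{j=1}^k\eta^jp_j(X),$$

with $M$ invertible and the columns of $p_j$ in $\mathcal A_j$. By induction on $i$, substituting such a map sends $\eta^i\mathcal A_i$ into $\bigoplus_{j\ge i}\eta^j\mathcal A_j$. Inverses are found order by order. Thus $\mathcal G$ is a Lie group, with a faithful block-triangular action on $\bigoplus_{j\le k}\eta^j\mathcal A_j$. We measure distances in the coordinates $(M,p_1,\dots,p_k)$. The subgroup with $M=I$ is simply connected and nilpotent, with polynomial multiplication and inversion.

Let $\Gamma_0$ be the subgroup generated by the layers $f_\omega=\mathrm{id}+\eta R_\omega$, over all weights $\omega$. It is path-connected, hence a connected Lie subgroup (Yamabe, 1950). It is closed, as is every connected Lie subgroup of a simply connected nilpotent group (Knapp, 2002, Chapter I). Conjugation by an invertible matrix permutes the layers. So $\Gamma=GL_d\ltimes\Gamma_0$ is a closed subgroup containing every prefixed layer with invertible $M$.

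Put $w=w_k=\dim\Gamma$. For a window $(\omega_1,\dots,\omega_w)$, let $F_b\in\Gamma$ be its composition under the scalar prefix $b\in\mathbb R^w$, for $b$ near zero.

**Lemma 8 (local steering).** *There is a nonzero polynomial $\mathcal D_k$ such that every window with $\|\omega_\ell\|\le K$ and $|\mathcal D_k|\ge\gamma$ has the following properties.*

*(a) Every $\chi\in\Gamma$ with $|\chi-\mathrm{id}|\le c$ equals $F_0^{-1}\circ F_b$ for some $b$ with $|b|\le C|\chi-\mathrm{id}|$.*

*(b) Both $|\operatorname{tr}N_1|$ and $|\operatorname{tr}N_2|$ are at least $c$, and the matrix $(\varphi_i(R_\ell N_\ell))_{i,\ell\le2}$ has an inverse of norm at most $C$.*

**Idea of the proof.** The directions generated by prefixes include dilation of the input. Dilation rescales every nonlinear term, so its brackets generate all the remaining directions. A shift argument then shows that one generic window realizes them all.

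*Proof. Step 1: the available directions.* Let $f_{\omega,b}$ be a layer with scalar $b$. Put $\xi(\omega)=\partial_b(f_\omega^{-1}\circ f_{\omega,b})|_{b=0}$ and $\alpha(\omega)=\operatorname{Ad}(f_\omega)^{-1}$. The derivative of $F_0^{-1}\circ F_b$ in $b_\ell$ at zero is

$$v_\ell=\alpha(\omega_1)\cdots\alpha(\omega_{\ell-1})\,\xi(\omega_\ell)\in\operatorname{Lie}\Gamma . \tag{A.2}$$

It is polynomial in the weights. Let $\mathfrak a$ be the span of these vectors over all $\ell\ge1$ and all weights.

*Step 2: $\mathfrak a=\operatorname{Lie}\Gamma$.* By (A.2), each invertible map $\alpha(\omega)$ sends $\mathfrak a$ into, and hence onto, itself. Therefore $[\operatorname{Lie}\Gamma_0,\mathfrak a]\subseteq\mathfrak a$.

Set the value and feed-forward weights to zero. Then $\xi(\omega)$ is the map $X\mapsto XN$, where $N$ can be any rank-one matrix. So $\mathfrak a$ contains $\mathfrak{gl}_d$, including the generator $E(X)=X$ of dilations.

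The map $\operatorname{ad}E$ preserves $\operatorname{Lie}\Gamma_0$. Up to sign, it multiplies a homogeneous term of degree $p$ by $p-1$. All terms in $\operatorname{Lie}\Gamma_0$ have $p\ge2$, so $\operatorname{ad}E$ is injective there, and hence surjective. It follows that $\operatorname{Lie}\Gamma_0=[\operatorname{Lie}\Gamma_0,E]\subseteq\mathfrak a$.

*Step 3: one window suffices.* Let $j\le w$ be the largest integer such that $v_1,\dots,v_j$ are independent for some weights. By (A.2), any run of consecutive vectors is an invertible image of an initial run for shifted weights. So any $j$ consecutive vectors are generically independent, and any $j+1$ consecutive vectors are dependent. By induction, each $v_\ell$ generically lies in the span of $v_1,\dots,v_j$. Hence $v_1\wedge\dots\wedge v_j\wedge v_\ell$ vanishes identically.

Fix $\omega_1,\dots,\omega_j$ making the first $j$ vectors independent. As the later weights and $\ell>j$ vary, the vectors $v_\ell$ span $\alpha(\omega_1)\cdots\alpha(\omega_j)\mathfrak a=\mathfrak a$. Thus $j=w$, and $\det(v_1,\dots,v_w)$, computed in a fixed basis, is a nonzero polynomial.

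*Step 4: the polynomial.* Define

$$\mathcal D_k=\det(v_1,\dots,v_w)\cdot\operatorname{tr}N_1\cdot\operatorname{tr}N_2\cdot\det\big(\varphi_i(R_\ell N_\ell)\big)_{i,\ell\le2}.$$

To see that the last three factors are nonzero polynomials, use one coordinate of one head. Let its query and output directions be $e_1$, and let its key and value directions be $e_\ell$ in layer $\ell=1,2$. Both traces equal $1$, and the columns of the matrix are $(1,1)$ and $(1,0)$.

The admissible windows form a compact set on which no factor vanishes. This gives (b). The inverse function theorem, applied uniformly on this set, gives (a). ∎

## B PROOF OF THEOREM 3

**The objects.** Take $k=1$. The *sum* of a run of layers is the sum of its effective branches. If the same scalars are used from initial frame $S$ instead of $I$, the sum $D$ becomes $D^S$.

Modulo $\eta^2$, a window started at $I$ computes $(X+\eta D(X))M$, where $M$ is its final frame. The group $\Gamma$ consists of all such maps with $D\in\mathcal R$ and $M\in GL_d$. By Lemma 8(a), any block can therefore do either of two things:

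- multiply the frame on the right by any matrix within $c$ of $I$;
- starting and ending at $I$, add any element of $\mathcal R$ of norm at most $c$ to its unprefixed sum.

For small $c$, all products of consecutive $M_\ell$ inside the block, and their inverses, have norm at most $2$.

**Idea of the proof.** We need to push the sum strongly in any prescribed direction. Averaging over orthogonal frames removes all of the base model's drift except two traces. A nearly singular layer gives any combination of those traces the desired sign. The small adjustments above then dominate, and enlarging the frame amplifies them.

*Proof. Step 1: moving the frame.* Suppose $\|S\|\le a$ and $\|S^{-1}\|\le a'$, with $a,a'\ge2$. We claim that the frame can be moved from $I$ to $S$, or back, in $O(\log(aa'))$ blocks, through frames of norm at most $Ca$ and inverse norm at most $Ca'$.

If $\det S>0$, write $S=\Sigma U$ with $\Sigma$ positive definite and $U\in SO(d)$. Follow $\Sigma^u$ for $0\le u\le1$, and then a rotation from $\Sigma$ to $\Sigma U$. Cut this path into $O(\log(aa'))$ right increments within $c$ of $I$.

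If $\det S<0$, use one more block at the $S$ end of the path. In the first layer of its good window, $b=-2/\operatorname{tr}N$ gives a bounded matrix $M$ with $M^2=I$ and $\det M=-1$. Connect $I$ with $SM$ as before.

Padding with unprefixed blocks makes the number of blocks depend only on $a$ and $a'$. Every layer used has $\|M^{-1}\|\le C$.

*Step 2: a cycle for an invariant functional.* Let $\psi=c_1\varphi_1+c_2\varphi_2$ with $|c_1|+|c_2|=1$. We construct a run from frame $I$ to frame $I$ whose sum $D$ satisfies $\psi(D)\ge0$.

By Lemma 8(b), the first block contains a layer with $|\psi(RN)|\ge c$ and $|\operatorname{tr}N|\ge c$. Prefix only this layer, with $1+b\operatorname{tr}N=\delta$ for small $\delta\ne0$. Since $N^2=(\operatorname{tr}N)N$, its effective branch is

$$RM^{-1}=R+\frac{1-\delta}{\delta\operatorname{tr}N}\,RN .$$

For the right sign of $\delta$, this contributes at least $c/|\delta|-C$ to $\psi(D)$.

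The new frame has norm at most $C$ and inverse norm at most $C/|\delta|$. Return to $I$ by Step 1, and append one unprefixed *spare* block. There are at most $Cg\log(1/|\delta|)$ other layers in the run. Each has effective branch $(RM^{-1})^S$ with $\|M^{-1}\|,\|S\|\le C$. By (A.1), each contributes at most $C$ in absolute value.

Taking $|\delta|=1/(C_0g^2)$, with $C_0$ large, gives $\psi(D)\ge0$. This *cycle* uses a fixed number of blocks and at most $Cg^2$ layers.

*Step 3: an epoch for an arbitrary functional.* Let $\varphi$ be a linear functional on $\mathcal R$ of norm one, and let $s\ge2$. For Haar-distributed $U\in O(d)$, the functional $\psi(R)=\mathbb E_U\varphi(R^{sU})$ is invariant.

Reserve enough blocks to move from $I$ to any frame $sU$. On the following blocks, choose $m$ cycles for $\psi$, or any $m$ cycles if $\psi=0$. Their total sum $D$, computed from frame $I$, has $\psi(D)\ge0$. Hence some $U$ has $\varphi(D^{sU})\ge0$.

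Scaling the frame by $s$ multiplies cubic parts by $s^2$ and quadratic parts by $s$. The functional $R\mapsto\varphi(R^{sU})$ therefore has norm at least $s$. Adjusting each of the $m$ spare blocks in its direction gives $\varphi(D^{sU})\ge cms$.

An *epoch* moves to $sU$, runs the adjusted cycles, and returns to $I$. The two moves use at most $Cgs$ layers, each with effective branch of norm at most $Cs^3$. The epoch has at most $C(mg^2+gs)$ layers. Its discrepancy $\Delta=\sum(\tilde R_\ell-R'_\ell)$ thus satisfies

$$\varphi(\Delta)\ge cms-Cgs^4-C(mg^2+gs).$$

Choose $s=C_1g^2$ and then $m=\lceil C_2gs^3\rceil$, with $C_1$ and $C_2$ large. Then $\varphi(\Delta)\ge1$. The epoch's length, its frames, their inverses and $\sum|\tilde R_\ell-R'_\ell|$ are all bounded by some $\Theta\le Cg^C$.

*Step 4: bounded partial sums.* Put $D_\ell=\sum_{j\le\ell}(\tilde R_j-R'_j)$. If an epoch starts with discrepancy $D\ne0$, use $\varphi=-\langle D,\cdot\rangle/|D|$. If $D=0$, use any $\varphi$. In both cases,

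$$|D+\Delta|^2\le|D|^2-2|D|+\Theta^2 .$$

The norm cannot increase when it is at least $\Theta^2/2$, so it never exceeds $\Theta^2/2+\Theta$ between epochs. Leave any final incomplete epoch unprefixed. Then $S_L=I$, and $|D_\ell|,|\tilde R_\ell|\le\Theta_1$ for all $\ell$, where $1\le\Theta_1\le Cg^C$.

*Step 5: from sums to outputs.* We use the usual change of variables from averaging theory. With $Y_\ell$ as in (3.2), put $Z_\ell=Y_\ell-\eta D_\ell(Y_\ell)$. As long as $\|Y_{\ell-1}\|\le2$,

$$\begin{aligned}Z_\ell&=Y_{\ell-1}+\eta(\tilde R_\ell-D_\ell)(Y_{\ell-1})+O(\eta^2\Theta_1^2)\\&=Z_{\ell-1}+\eta R'_\ell(Z_{\ell-1})+O(\eta^2\Theta_1^2).\end{aligned}$$

Aligned layers are $(1+C\eta)$-Lipschitz on bounded sets. So $Z_\ell$, and hence $Y_\ell$, is within $C\Theta_1^2/L$ of the aligned stream. For $L\ge C\Theta_1^2$ this keeps $\|Y_\ell\|\le2$ and closes the induction. Since $S_L=I$, the prefixed output is $Y_L$. ∎

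## C PROOFS OF THEOREM 4 AND COROLLARY 5

**Idea of the proof.** The good window in each block absorbs that block's entire update through order $\eta^k$. The Schwarz lemma bounds the remainder.

*Proof of Theorem 4. Step 1: matching a block.* In $\Gamma$, write a base block as $F_+\circ F_0\circ F_-$, where $F_0$ is its good window. Let $F'$ be the aligned block, and put

$$\chi=F_0^{-1}\circ F_+^{-1}\circ F'\circ F_-^{-1}.$$

This is a product of at most $2g$ layers and inverse layers. In the linear action of Appendix A, each factor is the identity plus a bounded operator that raises the power of $\eta$ and is Lipschitz in the weights. Expanding the product leaves $O(g^k)$ terms, each with at most $k$ such operators.

When $\theta'=\theta$ we have $\chi=\mathrm{id}$. Hence $|\chi-\mathrm{id}|\le Cg^kt$. For $t\le cg^{-k}$, Lemma 8(a) gives $|b|\le Cg^kt$ with $F_b=F_0\circ\chi$. That is,

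$$F_+\circ F_b\circ F_-=F'\pmod{\eta^{k+1}} \tag{C.1}$$

at every input length.

*Step 2: the remainder.* Fix this $b$ and an input with $\|X\|\le2$. The difference between the two actual block outputs is a polynomial in $\eta$. By (C.1), it is divisible by $\eta^{k+1}$.

For complex $|\eta|\le c/g$, both streams remain bounded, since there are at most $g$ layers and only $w$ of them have $M_\ell\ne I$. Comparing the streams layer by layer bounds the difference by $C(|b|+t)\le Cg^kt$. By the Schwarz lemma, its norm at $\eta=1/L$ is at most $Cg^kt\,(g/L)^{k+1}$.

*Step 3: composing blocks.* An aligned block of $j$ layers is $(1+C/L)^j$-Lipschitz on the ball of radius $2$. There are at most $L$ blocks, so the accumulated error is at most $Cg^{2k+1}tL^{-k}$. The hypotheses make this at most $1$. By induction, every block input therefore has norm at most $2$, as Step 2 requires. ∎

*Proof of Corollary 5.* The zero set of $\mathcal D_k$ has measure zero. Choose $\gamma$ so that a random window is good with probability at least $1/2$. Let $m=\lceil3\log_2L\rceil$, and cut the model into blocks of between $mw_k$ and $2mw_k$ layers. Each block contains $m$ independent windows, so it has no good window with probability at most $L^{-3}$.

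Thus $k$-regularity holds with $g=O(\log L)$, except with probability at most $L^{-2}$. Apply this at orders $1$ and $k+1$. Theorem 3 gives (i). Theorem 4 at order $k+1$ gives (ii), since the extra factor $1/L$ absorbs the logarithms. ∎

**Normalized attention.** Suppose the content sum is divided by a bound $\nu$ on the input length. The branch estimates of Appendix A then hold in the maximum row norm, uniformly in $\nu$. A term of order $\eta^j$ and input degree $p$ contains exactly $p-1-j$ attention operations. It is multiplied by $\nu^{-(p-1-j)}$ on both sides of (C.1), which therefore remains valid. The same scalars and the same proofs apply.

## D PROOFS FOR THE CONSTRAINTS

### D.1 Proposition 6

*Proof.* On one-token inputs, $h_{\theta,P}$ is a polynomial of degree at most $3^L$. Its homogeneous part of that degree is the composition of the cubic parts of the maps $\eta R_\ell$, which does not involve $P$.

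This part is nonzero when each layer uses a single head coordinate with all four directions equal to $e_1$. It is therefore nonzero for almost every $\theta$. Scaling the values of layer $\ell$ multiplies it by $\lambda^{3^{L-\ell}}\ne1$.

So $h_{\theta,P}-h_{\theta'}$ has a fixed nonzero leading part. The set $\mathcal X$ contains a ball, and all norms on polynomials of bounded degree are equivalent. ∎

### D.2 Theorem 7

**The objects.** By (3.2), the effective matrices are $\tilde A_\ell=S_{\ell-1}A_\ell S_{\ell-1}^\top$ and $\tilde B_\ell=S_{\ell-1}B_\ell S_\ell^{-1}$. Put

$$E_\ell=\tilde B_\ell\tilde A_\ell=S_{\ell-1}B_\ell M_\ell^{-1}A_\ell S_{\ell-1}^\top,\qquad q_\ell(y)=yE_\ell y^\top .$$

Let $\delta$ be the largest absolute partial derivative of $h_{\theta,P}-h_{\theta^\pm}$ at the origin, over orders at most five and inputs of at most three tokens.

**Idea of the proof.** These derivatives reveal the mean and second moment of the forms $q_\ell$ across layers. The target's forms are all equal, so its variance is zero. Matching both moments forces most layers to match individually, which a short prefix cannot arrange.

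*Proof. Step 1: reading off two moments.* Feed the model $j$ copies of $y$ followed by $x$. The Jacobian of the last output row in $x$, at $x=0$, is

$$\Phi_j(y)=\prod_{\ell=1}^L\big(I+\eta\tilde A_\ell\Sigma_\ell\tilde B_\ell\big)\,S_L,$$

where $\Sigma_\ell$ is the Gram matrix of the first $j$ rows of $Y_{\ell-1}$. The $i$-th such row is $y+i\,u_\ell(y)+O(|y|^5)$, with $u_\ell$ cubic and independent of $i$.

Put $p_1=\eta\sum_\ell q_\ell$ and $p_2=\eta^2\sum_\ell q_\ell^2$. The expansion $\log\det(I+Z)=\operatorname{tr}Z-\tfrac12\operatorname{tr}Z^2+O(\|Z\|^3)$ gives

$$\log|\det\Phi_j|=\log|\det S_L|+j\,p_1+\frac{j(j+1)}2\,\zeta-\frac{j^2}2\,p_2+O(|y|^6),$$

for a quartic form $\zeta$ independent of $j$. The quadratic part at $j=1$ is $p_1$. Three times the quartic part at $j=1$, minus the quartic part at $j=2$, is $p_2/2$.

*Step 2: a sum of squares.* We seek a lower bound on $\delta$, so we may assume it is below a small constant. The target's derivatives of order at most five are bounded uniformly in $L$, and its $\Phi_j(0)$ is $I$. By Step 1, on the unit sphere $p_1$ and $p_2$ are within $C\delta$ of the target's values, $\pm\beta$ and $\eta\beta^2$. Hence, for unit $y$,

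$$\eta^2\sum_\ell\big(q_\ell(y)\mp\beta\big)^2=p_2(y)\mp2\eta\beta\,p_1(y)+\eta\beta^2\le C\delta .$$

Average over the sphere and use equivalence of norms on quadratic forms. This gives

$$\sum_\ell\max_{|y|=1}\big(q_\ell(y)\mp\beta\big)^2\le CL^2\delta . \tag{D.1}$$

*Step 3: short prefixes miss half the layers.* Each form $zB_\ell A_\ell z^\top$ is nonpositive or nonnegative on some subspace of dimension at least $d/2$. One alternative holds for at least $L/2$ layers. Suppose it is the first, and take the target $\theta^+$. The other case is symmetric.

A prefix of length $n$ has $\operatorname{rank}(M_\ell^{-1}-I)\le n$. So $zB_\ell M_\ell^{-1}=zB_\ell$ on a subspace of codimension at most $n<d/2$. The two subspaces share a nonzero vector. Since $S_{\ell-1}$ is invertible, $q_\ell(y)\le0$ for some unit $y$. Each of these layers contributes at least $\beta^2$ to (D.1), so $\delta\ge c/L$.

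*Step 4: every prefix misses one layer.* Put $\sigma_\ell=\log|\det S_\ell|$. Then

$$|\det E_\ell|=e^{3\sigma_{\ell-1}-\sigma_\ell}|\det(B_\ell A_\ell)|,\qquad \sum_{\ell=1}^L3^{-\ell}(3\sigma_{\ell-1}-\sigma_\ell)=-3^{-L}\sigma_L .$$

The linear term of the output gives $\|S_L-I\|\le C\delta$, so $\sigma_L\ge-\log2$. Some $\ell$ therefore has $3\sigma_{\ell-1}-\sigma_\ell\le\log2$. The least singular value of that $E_\ell$ is at most $2\|B_\ell A_\ell\|\le\beta/2$. Thus $|q_\ell(y)|\le\beta/2$ for some unit $y$, and (D.1) gives $\delta\ge c/L^2$ for either target.

*Step 5: from derivatives to uniform error.* The effective branches are cubic, with norm at most $C\Lambda^4$. For $\rho=c\Lambda^{-2}$, both models are therefore bounded by a constant on the complex ball of radius $2\rho$. The real ball of radius $\rho$ lies in $\mathcal X$.

Write $\varepsilon=e(P)$. It is positive because $\delta>0$, and we may assume $\varepsilon\le1/2$. Restrict the output difference to a real line through the origin, and truncate its Taylor series at degree $m=5+\lceil\log_2(1/\varepsilon)\rceil$. By Cauchy's estimate, the truncation is bounded by $C\varepsilon$ on $[-\rho,\rho]$.

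Bernstein's inequality, applied on nested intervals, bounds its derivatives of order at most five at zero by $C(m/\rho)^5\varepsilon$. Polarization gives the same bound for mixed derivatives, so

$$\delta\le C\Lambda^{10}\,\varepsilon\log^5(1/\varepsilon).$$

Since $\varepsilon\log^5(1/\varepsilon)\le C\sqrt\varepsilon$ and $\delta\ge c/L^2$, we have $\log(1/\varepsilon)\le C\log(\Lambda L)$. Substituting the bounds on $\delta$ from Steps 3 and 4 proves (i) and (ii). ∎
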